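\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The worst-case decay rate of linear systems with long interval time-varying delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case decay rate $\sigma^*$ of $\dot x(t)=Ax(t)+A_dx(t-h(t))$ asymptotically, when $A$ is Hurwitz and the delay varies, with no bound on its rate, in a long interval $[h_1,h_2]$. No sign pattern is assumed. The answer is governed by the best constant $\rho$ of an integral inequality, which is an $L^1$ joint spectral radius. If $\rho<1$, the system is exponentially stable on every delay interval. If $\rho>1$, it is unstable on every sufficiently wide one. For $0<\rho<1$ we prove that $h_2\sigma^*\to\ln(1/\rho)$ as $h_2-h_1\to\infty$. For $h_1\le h_2/2$ and almost every system of order $n\ge3$ with $\operatorname{rank}A_d=r$, the remainder obeys a dichotomy. It is $O(1/h_2)$ if $\rho$ equals the spectral radius of $A^{-1}A_d$. Otherwise its exact order is $(\ln h_2/h_2)^{2/(d+2)}$, where $d=\min\{r-1,n-2\}$. In the second case, if $A_d$ is scaled so that $\rho=1+\varepsilon$, the largest stable width of the interval has exact order $\varepsilon^{-d/2}\ln(1/\varepsilon)$ as $\varepsilon\downarrow0$. For planar systems with oscillatory $A$, the condition $\rho<1$ is necessary and sufficient once the interval is one period wide.
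\end{abstract}

\section{Introduction}

A basic problem for the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+A_dx(t-h(t)),\qquad 0\le h_1\le h(t)\le h_2,
\end{equation}
is to find the best exponential rate $\sigma^*$ that holds for all admissible delays, and the widest interval on which this rate is positive. Hien and Trinh \cite{HT} derived exponentially weighted integral inequalities and used them to bound both quantities from below by linear matrix inequalities (LMIs). They compared their bounds with those of Halanay type \cite{Hal,ZP} and with those from comparison with positive systems \cite{FC,Ngoc}. A recent review of explicit tests is \cite{BBD}.

Such comparisons show which sufficient condition is better, but they do not locate the true rate. For a constant delay much more is known. The Legendre LMI hierarchy is necessary as well as sufficient \cite{BSG}, and the rate for a long delay is read from the frequency response \cite{LWY}. For a time-varying delay, sharp results are available for positive systems \cite{FC}, where a constant delay is the worst one. Bounds built on norms or on absolute values of entries \cite{ZP,Ngoc} need not be attained by a given pair $(A,A_d)$. We know of no earlier result that gives even the leading term of $\sigma^*$ for a general pair.

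In this paper $A$ is Hurwitz, which is already needed for stability at all constant delays \cite{GKC}, and $\dot h$ is unrestricted. We identify the best constant $\rho(\sigma)$, over all norms, in an integral inequality with weight $e^{\sigma t}$. With $\rho=\rho(0)$, we prove the following.
\begin{itemize}
\item The threshold for stability on wide intervals is $\rho=1$. If $0<\rho<1$, then $h_2\sigma^*\to\ln(1/\rho)$ as $h_2-h_1\to\infty$ (Theorem \ref{th1} and Corollary \ref{cor1}).
\item For almost every system of order $n\ge3$ in which $\rho$ exceeds the spectral radius of $A^{-1}A_d$, we find the exact order of the remainder for $h_1\le h_2/2$. We also find the exact order at which the admissible width diverges as $\rho\downarrow1$. Both exponents depend only on $n$ and the rank of $A_d$ (Theorem \ref{th2}).
\item If $n=2$ and $A$ has eigenvalues $-a\pm i\omega$, then $\rho<1$ is necessary and sufficient for exponential stability on every interval of width at least $2\pi/\omega$ (Theorem \ref{th3}).
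\end{itemize}

The mechanism is geometric. A fast-varying delay can feed back any point in the convex hull of the stored trajectory. A slowly decaying solution therefore traces the boundary of an invariant convex body in a short burst, waits almost $h_2$, and uses the stored burst to drive the next one. The fractional exponents measure the time that one trajectory needs to trace this boundary to a given accuracy.

Several ingredients are known. For a finite family of matrices, $\rho$ is the $1$-radius, and its invariant body is due to Protasov \cite{Pro}. Set inclusions of this kind give sufficient conditions for delay difference equations \cite{LOLN}. Proving necessity by replaying stored values goes back to asynchronous iterations \cite{CM}. In rank one, $\rho$ is the $L^1$ norm of an impulse response, as in robustness against time-varying perturbations \cite{KP}. We also use the polytope approximation of Dudley and of Bronshtein and Ivanov \cite{Dud,BI}.

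Section 2 fixes the setting. Section 3 proves the integral inequality and estimates its gap from both sides. Section 4 contains the stability theorems, and Section 5 gives two examples.

\section{Preliminaries}

Let $A,A_d\in\R^{n\times n}$ with $A_d\ne0$, and assume that $a=-\max\operatorname{Re}\operatorname{spec}A>0$. Put $h_{12}=h_2-h_1$. Delays are measurable functions with values in $[h_1,h_2]$. Initial functions $\phi$ are continuous on $[-h_2,0]$ and carry the supremum norm. The Euclidean norm is $|\cdot|$. We define $\sigma^*$ as the supremum of all $\sigma\in\R$ for which there is $\beta$ with
\begin{equation}\label{est}
|x(t)|\le\beta\|\phi\|e^{-\sigma t}\quad\text{for all }t\ge0,\text{ all }\phi\text{ and all delays}.
\end{equation}
The system is \emph{exponentially stable} if $\sigma^*>0$, and we call it \emph{unstable} if $\sigma^*<0$.

Let $r=\operatorname{rank}A_d$. Write $A_d=BC$ with $B\in\R^{n\times r}$ and $CC^T=I_r$, and put $y=Cx$ and $G(t)=Ce^{At}B$. For $0\le\sigma<a$ define
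\begin{equation}\label{rho}
\rho(\sigma)=\lim_{k\to\infty}\Big(\int_{[0,\infty)^k}e^{\sigma(t_1+\dots+t_k)}\|G(t_1)\cdots G(t_k)\|\,dt\Big)^{1/k},\qquad\rho=\rho(0).
\end{equation}
The integrals are submultiplicative, so the limit exists and the $k$th integral is at least $\rho(\sigma)^k$. Another rank factorization changes $G$ by a similarity and leaves $\rho(\sigma)$ unchanged. Let $\hat G(s)=C(sI-A)^{-1}B$. Let $\rho_0$ be the spectral radius of $\hat G(0)$, which is also that of $A^{-1}A_d$. By \eqref{rho}, $\rho$ is at least the spectral radius of every $\hat G(i\omega)$. In particular $\rho\ge\rho_0$.

The letters $c$ and $M$ denote small and large positive constants, which may change from line to line.

A continuous function on $[-h_2,\infty)$, locally absolutely continuous on $[0,\infty)$, is a \emph{relaxed solution} if, for almost every $t\ge0$,
\[
\dot x(t)-Ax(t)\in A_d\conv\{x(t-h):h_1\le h\le h_2\}.
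\]

\begin{lemma}\label{lrelax}
If \eqref{est} holds, then it holds for all relaxed solutions.
\end{lemma}

\begin{proof}
We use Aumann's theorem \cite{Aum}: on a compact interval, a continuous compact-valued map and its convex hull have the same set of integrals of measurable selections. Fix a relaxed solution $x$ and a time $t_1$, and divide $[0,t_1]$ into $k$ equal parts. By this theorem and measurable selection, there is a delay $h^k$ such that $A_dx(t-h^k(t))$ and $\dot x-Ax$ have the same integral over each part. Let $x^k$ solve \eqref{sys} with delay $h^k$ and the initial function of $x$. Then $e=x^k-x$ satisfies
\[
e(t)=\int_0^t\big[Ae(s)+A_de(s-h^k(s))\big]ds+O(1/k)
\]
uniformly on $[0,t_1]$. Gronwall's inequality gives $x^k\to x$ there.
\end{proof}

\begin{remark}
Every measurable delay is an almost everywhere limit of smooth delays with values in $[h_1,h_2]$. The same Gronwall argument shows that $\sigma^*$ does not change if only smooth delays are admitted.
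\end{remark}

The next lemma is a local form of the approximation in \cite{Dud,BI}.

\begin{lemma}\label{lnet}
Let $X\subset\R^n$ be compact and convex, with support function $F$. Let $Q$ have diameter at most $\epsilon$ and lie in a $k$-dimensional affine subspace. For every $\delta>0$ there are at most $M(1+\epsilon/\delta)^{k/2}$ points $x_j\in X$ such that $F(\xi)\le\max_j\ip{\xi}{x_j}+\delta$ on $Q$. Here $M$ depends only on $X$ and $n$.
\end{lemma}

\begin{proof}
Let $x(\xi)\in X$ maximize $\ip\xi\cdot$, and let $\Pi$ be the orthogonal projection on the direction space of the subspace. The points $b(\xi)=\xi/\epsilon+\Pi x(\xi)$, $\xi\in Q$, form a set of diameter at most $1+\operatorname{diam}X$ in a $k$-dimensional affine space. Moreover
\[
F(\xi)-\ip{\xi}{x(\xi')}\le\ip{\xi-\xi'}{x(\xi)-x(\xi')}\le\frac\epsilon4|b(\xi)-b(\xi')|^2.
\]
It suffices to take a maximal $\sqrt{\delta/\epsilon}$-separated subset of $b(Q)$.
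\end{proof}

For $n\ge3$ we call the system \emph{generic} if the following conditions hold. They are invariant under a change of factorization and under positive scaling of $A_d$.
\begin{itemize}
\item[(G1)] The triple $(A,B,C)$ is controllable and observable. The eigenvalues of $A$ are simple, and two of them have the same real part only if they are conjugate. The eigenvalues of $\hat G(0)$ are simple.
\item[(G2)] If $r=1$, the ratio of the imaginary parts of two distinct, non-conjugate, non-real eigenvalues of $A$ is never an integer.
\item[(G3)] If $r\ge2$, then $G(t)\ne0$ for all $t\ge0$. The vectors $B^Tw_i$, where $w_1,\dots,w_n$ are the eigenvectors of $A^T$, are pairwise independent over $\mathbb C$. The scalar multiples of the products $G(t_1)\cdots G(t_m)$, with $m\ge1$ and $t_i\ge0$, form a set with nonempty interior in $\R^{r\times r}$.
\end{itemize}

\begin{lemma}\label{lgen}
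For $n\ge3$ and $1\le r\le n$, Lebesgue almost every triple $(A,B,C)\in\R^{n\times n}\times\R^{n\times r}\times\R^{r\times n}$ satisfies (G1)--(G3).
\end{lemma}

\begin{proof}
Conditions (G1) and (G2) and the pairwise independence exclude only countably many proper analytic subsets, locally in the parameters. For fixed $A$ and $B$ of rank $r$, the matrices $C$ with $G(t)=0$ for some $t$ form a smooth one-parameter family of subspaces of codimension $r^2$. This is a null set when $r\ge2$.

By Sard's theorem, the interior condition holds exactly when, for some $m$, the map
\begin{equation}\label{Phi}
\Phi(\lambda,t_1,\dots,t_m)=\lambda G(t_1)\cdots G(t_m)
\end{equation}
has rank $r^2$ somewhere. Its Jacobian minors are analytic in all variables and in $(A,B,C)$, so one example suffices. Let $E_{ij}$ be the matrix units and $P$ the cyclic permutation matrix of order $r$. The kernel $G(t)=e^{-t}e^{tE_{12}}P$ has a realization in every dimension $n\ge r$. Up to scalars, its products include $e^{tE_{i,i+1}}$ for all $t\ge0$ and all $i$ modulo $r$. The matrices $E_{i,i+1}$ generate the Lie algebra of $SL_r(\R)$. Whenever a family generates the Lie algebra of a connected Lie group, the products of its exponentials with nonnegative times have nonempty interior in the group \cite{JS}. This gives the example.
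\end{proof}

\section{A sharp weighted integral inequality and its gap}

\subsection{The inequality}

For a continuous, positively homogeneous function $g$ on $\R^r$, put
\[
\cT_\sigma g(p)=\int_0^\infty e^{\sigma t}g(G(t)^Tp)\,dt,\qquad\cT=\cT_0,\qquad
\cU_Lg(p)=\int_0^Lg(G(t)^Tp)\,dt.
\]
The following lemma adapts the construction of \cite{Pro} to a continuous family of matrices.

\begin{lemma}\label{lineq}
Let $0\le\sigma<a$.
\begin{itemize}
\item[(i)] For every $\lambda>\rho(\sigma)$ there is a norm $\|\cdot\|_\lambda$ on $\R^r$ such that all bounded measurable $v$ satisfy
\begin{equation}\label{wii}
\Big\|\int_0^\infty e^{\sigma t}G(t)v(t)\,dt\Big\|_\lambda\le\lambda\sup_t\|v(t)\|_\lambda.
\end{equation}
No norm has this property for $\lambda<\rho(\sigma)$.
\item[(ii)] If a norm $g$ satisfies $\lambda_1g\le\cT_\sigma g\le\lambda_2g$, then $\lambda_1\le\rho(\sigma)\le\lambda_2$.
\item[(iii)] If $\rho(\sigma)>0$, there is a nonzero seminorm $f$ with $\cT_\sigma f=\rho(\sigma)f$.
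\end{itemize}
\end{lemma}

\begin{proof}
Let $g_0=|\cdot|$. The sum of $\cT_\sigma^kg_0$ over the $r$ coordinate vectors lies between the $k$th integral in \eqref{rho} and $r$ times that integral. Since $\cT_\sigma$ preserves order, (ii) follows by iteration.

For $\lambda>\rho(\sigma)$, the series $f_\lambda=\sum_{k\ge0}\lambda^{-k}\cT_\sigma^kg_0$ defines a norm, and
\[
\cT_\sigma f_\lambda=\lambda(f_\lambda-g_0)\le\lambda f_\lambda.
\]
A norm satisfies \eqref{wii} exactly when its dual norm $g$ satisfies $\cT_\sigma g\le\lambda g$. Together with (ii), this proves (i).

As $\lambda\downarrow\rho(\sigma)>0$, the maximum of $f_\lambda$ on the unit sphere is at least $r^{-1}\sum_k(\rho(\sigma)/\lambda)^k$, which tends to infinity. Divide $f_\lambda$ by this maximum. The resulting norms are $1$-Lipschitz, and any limit point has the property in (iii).
\end{proof}

In the rest of this section we assume $\rho=1$. The results will be applied to $A_d/\rho$. Fix a nonzero seminorm $f=\cT f$. Let $K\subset\R^r$ be the symmetric compact convex set with support function $f$. An \emph{input} is a measurable map $v:\R\to K$, and its \emph{response} is
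\[
z(s)=\int_0^\infty e^{At}Bv(s-t)\,dt.
\]
The values of all responses form a compact convex set $X\subset\R^n$, with support function
\[
F(\xi)=\int_0^\infty f(\varphi_\xi(t))\,dt,\qquad\varphi_\xi(t)=B^Te^{A^Tt}\xi.
\]
Since $F(C^Tp)=f(p)$, we have $CX=K$. For $x\in X$, define the \emph{gap} in the direction $\xi$ by $D(\xi,x)=F(\xi)-\ip\xi x\ge0$. Along a response,
\begin{equation}\label{gap}
D(\xi,z(s))=\int_0^\infty\big[f(\varphi_\xi(t))-\ip{\varphi_\xi(t)}{v(s-t)}\big]dt.
\end{equation}
The integrand is nonnegative. Discarding the part over $[0,\tau]$ gives
\begin{equation}\label{mono}
D(e^{A^T\tau}\xi,z(s-\tau))\le D(\xi,z(s)),\qquad\tau\ge0.
\end{equation}

Put $d=n-2$ if $r=n\ge3$ and $A$ has simple eigenvalues, and $d=r-1$ otherwise. Thus $d=\min\{r-1,n-2\}$ for generic systems. Define
\[
\Theta(\delta)=\delta^{-d/2}\ln(1/\delta).
\]
We now show that a time of order $\Theta(\delta)$ is enough for one response to make the gap smaller than $\delta$ in all directions $C^Tp$. For generic systems with $\rho_0<1$, this time is also necessary.

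\subsection{Closing the gap}

\begin{lemma}\label{lburst}
Let $\rho=1$. There is $M_0$ with the following property. For $0<\delta\le1/2$ and $T=M_0\Theta(\delta)$, some input and its response $z$ both vanish outside $[0,T]$, and
\[
\conv Cz([0,T])\supset(1-\delta)K.
\]
\end{lemma}

\begin{proof}
We first find a constant $\tau_0$ and at most $M\delta^{-d/2}$ responses $z_j$ such that
\begin{equation}\label{cover}
\min_j\min_{0\le\tau\le\tau_0}D(C^Tp,z_j(-\tau))\le M\delta\qquad\text{for all }|p|=1.
\end{equation}
Each point of $X$ is the value at time zero of some response. If $d=r-1$, apply Lemma \ref{lnet} to the images under $C^T$ of the $2r$ faces of the cube $[-1,1]^r$. This gives \eqref{cover} with $\tau_0=0$.

Now let $r=n\ge3$, and let $A$ have simple eigenvalues $\lambda_i$. Let $l_i$ be the eigen-coordinates, so that $l_i(e^{A^T\tau}\xi)=e^{\lambda_i\tau}l_i(\xi)$. By \eqref{mono}, a unit vector $\xi$ is covered as soon as $D(e^{-A^T\tau}\xi,z_j(0))\le M\delta$ for some $j$ and some $\tau\in[0,\tau_0]$.

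If some $\lambda_i$ is not real, then $e^{-A^T\tau}\xi$ meets the hyperplane $\operatorname{Re}l_i=0$ within time $\pi/|\operatorname{Im}\lambda_i|$. This hyperplane is a cone over finitely many cubes of dimension $n-2$, and we apply Lemma \ref{lnet} to them.

Suppose that all $\lambda_i$ are real. Let $|l_j(\xi)|$ and $|l_i(\xi)|$ be the largest and second largest coordinates of $\xi$. If $|l_i(\xi)/l_j(\xi)|\le\delta$, then $\xi$ is within $M\delta$ of one of the $2n$ unit eigenvectors, and $2n$ points of $X$ cover all such $\xi$. Otherwise, within a bounded time, the ratio $|l_i/l_j|$ along $e^{-A^T\tau}\xi$ takes a value $2^{-k}$ with $0\le k\le1+\log_2(1/\delta)$. At that time the vector is a bounded positive multiple of a point in one of the sets
\[
\{l_j=\pm1,\ l_i=\pm2^{-k},\ |l_q|\le M2^{-k}\text{ for }q\ne i,j\}.
\]
Lemma \ref{lnet} treats all these sets with at most $M\sum_k(2^{-k}/\delta)^{(n-2)/2}\le M\delta^{-d/2}$ points. This proves \eqref{cover}.

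Next take $L=M\ln(1/\delta)$. Starting from rest at time zero, apply one after another the restrictions to $[-L,0]$ of the inputs of the $z_j$. The state stays in $X$, and $A$ is Hurwitz. Hence, during the last $\tau_0$ time units of the $j$th piece, the state is within $\delta$ of the corresponding value of $z_j$, provided that $M$ is large.

The state lies in the subspace reachable with inputs in $\operatorname{span}K$, and $K$ is a neighbourhood of zero in its span. So a bounded period with zero input, followed by a small input for one time unit, returns the state exactly to zero. The total time is at most $M\Theta(\delta)$.

The set $\conv Cz$ lies in $\operatorname{span}K$, where $f$ is a norm. By \eqref{cover}, its support function on that subspace is at least $(1-M\delta)f$. Replacing $\delta$ by $\delta/M$ completes the proof.
\end{proof}

\subsection{The gap cannot be closed faster}

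We write $|\xi\wedge\eta|^2=|\xi|^2|\eta|^2-\ip\xi\eta^2$.

\begin{lemma}\label{lcurv}
Let the system be generic, with $r\ge2$ and $\rho_0<\rho=1$.
\begin{itemize}
\item[(i)] There are $m\ge1$ and a nonzero smooth function $\psi\ge0$ with compact support in $GL_r(\R)$ such that every continuous, positively homogeneous $g\ge0$ satisfies
\[
\cU_1^mg(p)\ge\cS g(p):=\int g(W^Tp)\psi(W)\,dW.
\]
\item[(ii)] The seminorm $f$ is a norm. For all $x\in X$ and all unit $\xi,\eta\in\R^n$,
\begin{equation}\label{curv}
D(\xi,x)+D(\eta,x)\ge c|\xi\wedge\eta|^2.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Smoothing.} By (G3) and analyticity, for some $m$ the map \eqref{Phi} is a submersion almost everywhere. Let $\mu$ be the image under $\Phi$ of the measure $\frac23d\lambda\,dt$ on $[1,2]\times[0,\infty)^m$. Then
\[
\cT^mg(p)=\int g(W^Tp)\,d\mu(W),\qquad\int\|W\|\,d\mu<\infty,
\]
and $\mu$ vanishes on Lebesgue null sets. Consider a submersion point in $(1,2)\times(0,1)^m$. It shows that the part of $\mu$ coming from $t\in[0,1]^m$ dominates a measure $\psi(W)dW$ as in (i). This proves (i). It also shows that $\cT^m-\cS$ preserves convexity.

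For $p\ne0$ we have $f(p)\ge\cS f(p)>0$, so $f$ is a norm. Moreover $f$ is differentiable at $W^Tp$ for $\mu$-almost every $W$. By dominated convergence, $f=\cT^mf$ is differentiable at $p$. Being convex, $f$ is therefore $C^1$ away from zero.

\emph{The norm $f$ is affine on no open set.} Call $u$ a corner if $f=\ip u\cdot$ on some open ball $O$. By homogeneity, this covers every ball on which $f$ is affine. Corners are nonzero points of $K$.

Let $u$ be a corner. The convex functions $p\mapsto f(G(t)^Tp)$ depend continuously on $t$, and their integral is affine on $O$. So each of them is affine on $O$. Hence $f$ is affine on the open set $G(t)^TO$ whenever $G(t)$ is invertible. By (G3), the singular times are isolated and $G(t)$ is never zero. We can thus choose $p\in O$ with $G(t)^Tp\ne0$ for all $t\ge0$.

The function $t\mapsto\nabla f(G(t)^Tp)$ is continuous, and it is locally constant off the singular times. It is therefore equal to a single corner $u'$. Differentiating $f=\cT f$ at $p$ gives $u=\hat G(0)u'$. Repeating the argument, we get $u\in\hat G(0)^kK$ for every $k$. Since $\rho_0<1$, this forces $u=0$, a contradiction.

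\emph{Uniform convexity.} The function $\cS f$ is smooth away from zero, as a linear change of the variable $W$ shows. Let $p,q$ be orthonormal. Under $\psi(W)dW$, the pair $(W^Tp,W^Tq)$ has a smooth, compactly supported density $\chi(u,b)$, which is positive on a product of two balls. Let $f''$ be the distributional Hessian of $f$, a positive semidefinite matrix measure. Then
\[
\frac{d^2}{ds^2}\cS f(p+sq)\Big|_{s=0}=\iint\chi(u,b)\,b^Tf''(du)\,b\;db.
\]
This is positive, because $f''$ vanishes on no ball. By compactness and homogeneity, $\cS f-c|\cdot|$ is convex for some $c>0$. Since $f-\cS f=(\cT^m-\cS)f$ is convex, so is $f-c|\cdot|$.

For $u,b$ in a bounded set, $|u|+|b|-|u+b|\ge c|u\wedge b|^2$. Therefore
\[
D(\xi,x)+D(\eta,x)\ge F(\xi)+F(\eta)-F(\xi+\eta)\ge c\int_0^\infty|\varphi_\xi(t)\wedge\varphi_\eta(t)|^2dt.
\]
By bilinearity and compactness of the set of orthonormal pairs, \eqref{curv} follows once $\varphi_\xi\wedge\varphi_\eta\not\equiv0$ for independent $\xi,\eta$. Order the eigenvalues lexicographically by real and imaginary part. The complex span of $\xi,\eta$ has a basis of the form $w_i+(\text{lower terms})$ and $w_j+(\text{lower terms})$, with $i\ne j$. For this basis, the coefficient of $e^{(\lambda_i+\lambda_j)t}$ in the exterior product is $B^Tw_i\wedge B^Tw_j$. It is nonzero by (G3).
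\end{proof}

\begin{lemma}\label{lsparse}
Let the system be generic, with $\rho_0<\rho=1$. There are $m$, $L$ and $c_1>0$ with the following property. Let $0<\delta<c_1$, let $z$ be a response, and let $J$ be an interval of length at most $c_1\Theta(\delta)$. Then the function
\[
g(p)=\min\Big\{\delta f(p),\ \inf_{s\in J}D(C^Tp,z(s))\Big\}
\]
satisfies $\cU_L^mg\ge c_1\delta f$.
\end{lemma}

\begin{proof}
Put $L_\delta=\ln(1/\delta)/(2\|A\|)$. For a unit vector $\eta$, write $\eta_\tau=e^{A^T\tau}\eta/|e^{A^T\tau}\eta|$. By \eqref{mono},
\begin{equation}\label{back}
D(\eta_\tau,z(s))\le e^{\|A\|\tau}D(\eta,z(s+\tau)),\qquad\tau\ge0.
\end{equation}

\emph{The case $r\ge2$.} We identify the unit sphere of $\R^r$ with the unit sphere $\Sigma$ of $\operatorname{Ran}C^T$. Say that $\xi\in\Sigma$ is \emph{attained} at time $s$ if $D(\xi,z(s))<\delta F(\xi)$. We show that few directions are attained during $J$.

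Since $n\ge3$, there are eigenvalues with $\operatorname{Re}\lambda_1>\operatorname{Re}\lambda_2$. With the eigen-coordinates $l_i$, the even function $\Psi=\ln|l_1/l_2|$ satisfies
\begin{equation}\label{clock}
\Psi(\eta_\tau)=\Psi(\eta)+\tau\operatorname{Re}(\lambda_1-\lambda_2).
\end{equation}
Call $\xi\in\Sigma$ regular if $l_1(\xi)l_2(\xi)\ne0$ and, when $r<n$, also $A^T\xi\notin\operatorname{Ran}C^T$. By observability, the regular points form an open set of full measure.

Let $U$ be a small closed cap about a regular point. Suppose that $\xi\in U$ is attained at time $s$ and $\eta\in U$ at time $s+\tau$, where $0\le\tau\le L_\delta$. Then \eqref{curv} and \eqref{back} give
\begin{equation}\label{close}
|\xi\wedge\eta_\tau|^2\le M\delta e^{\|A\|\tau}\le M\sqrt\delta.
\end{equation}
Thus $\Psi(\eta_\tau)-\Psi(\xi)\to0$ uniformly as $\delta\to0$. By \eqref{clock}, for small $\delta$ we have $\tau\le\tau_U$, where $\tau_U$ can be made arbitrarily small by shrinking $U$. The first inequality in \eqref{close} now gives $|\xi\wedge\eta_\tau|\le M\sqrt\delta$.

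If $r<n$, regularity shows that the distance of $\eta_\tau$ from $\operatorname{Ran}C^T$ is at least $c\tau$ for $\tau\le\tau_U$. Hence $\tau\le M\sqrt\delta$ and $|\xi-\eta|\le M\sqrt\delta$. So the directions of $U$ attained during an interval of length $L_\delta$ lie in one ball of radius $M\sqrt\delta$. If $r=n$, fix one such direction $\xi$. All others then lie within $M\sqrt\delta$ of the arcs $\{\pm\xi_\tau:|\tau|\le\tau_U\}$. In both cases their measure is at most $M\delta^{d/2}$.

The interval $J$ is covered by $1+2c_1\|A\|\delta^{-d/2}$ intervals of length $L_\delta$, or fewer. So the directions of $U$ attained during $J$ have measure at most $M(c_1+\delta^{d/2})$, and here $d\ge1$. Given $\epsilon>0$, finitely many caps $U$ cover all of $\Sigma$ except a set of measure $\epsilon/2$. For small $c_1$, the set $E$ of directions attained during $J$ therefore has measure less than $\epsilon$.

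Outside the cone over $E$ we have $g=\delta f$. Under $\psi(W)dW$, the vector $W^Tp$ has a bounded density supported in a fixed annulus, uniformly for $|p|=1$. So a small fixed $\epsilon$ gives $\cS g(p)\ge c\delta$. Lemma \ref{lcurv}(i) proves the claim with $L=1$, after decreasing $c_1$.

\emph{The case $r=1$.} We may take $f=|\cdot|$. Since $|\int G|=\rho_0<1=\int|G|$, the function $G$ takes both signs on some interval $[0,L]$. Hence $\cU_Lg(\pm1)\ge c\,(g(1)+g(-1))$. It suffices to show that $g(1)$ and $g(-1)$ cannot both be less than $\delta$ when $|J|\le L_\delta$ and $\delta$ is small.

Suppose that they are, and put $\xi=C^T$. After changing the sign of the input if necessary, \eqref{back} gives $s$ and $\tau\ge0$ such that $\eta=\xi_\tau$ satisfies
\[
2\sqrt\delta\ge D(\xi,z(s))+D(-\eta,z(s))\ge\int_0^\infty\big(|G|+|\varphi_\eta|-|G-\varphi_\eta|\big)dt.
\]
The integral is continuous in $\eta$. It is positive if $G(t)\varphi_\eta(t)>0$ for some $t$. We obtain a contradiction by verifying this for every $\eta$ in the compact closure of $\{\xi_\tau:\tau\ge0\}$. For such $\eta$, the function $\varphi_\eta$ is either a positive multiple of some $G(\cdot+\tau)$, or a nonzero limit of such multiples that contains only the dominant modes.

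If the dominant eigenvalue is real, then $G$ and $\varphi_\eta$ have the same sign for large $t$. Otherwise let $-a\pm i\omega$ be the dominant pair, and suppose that $G\varphi_\eta\le0$ everywhere. The function $G$ changes sign at points $t_k=t_0+k\pi/\omega+o(1)$, and $\varphi_\eta$ must vanish at these points. So the dominant parts of the two functions are proportional. For some real $b$, the function $\varphi_\eta-bG$ then has no dominant part and vanishes at all $t_k$. By (G1) and (G2), a nonzero leading mode cannot do this. Hence $\varphi_\eta=bG$. But $G$ contains modes with different real parts. This excludes the limit case and forces $\tau=0$ and $b>0$, which contradicts $G\varphi_\eta\le0$.
\end{proof}

\section{Exponential estimates for time-delay systems}

\subsection{The stability threshold and the leading term}

\begin{theorem}\label{th1}
Let $A$ be Hurwitz.
\begin{itemize}
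\item[(i)] If $0\le\sigma<a$ and $\rho(\sigma)e^{\sigma h_2}<1$, then $\sigma^*\ge\sigma$.
\item[(ii)] Let $\rho>0$, $0<\delta\le1/2$ and $T=M_0\Theta(\delta)$, where $M_0$ is the constant of Lemma \ref{lburst} for the pair $(A,A_d/\rho)$. If $h_{12}\ge2T$, then
\begin{equation}\label{upper}
\sigma^*\le\frac{-\ln\big((1-\delta)\rho\big)}{h_2-T}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $\lambda>\rho(\sigma)$ with $\lambda e^{\sigma h_2}<1$. Put $V(t)=\sup_{-h_2\le s\le t}e^{\sigma s}\|y(s)\|_\lambda$. We have
\begin{equation}\label{voc}
x(t)=e^{At}\phi(0)+\int_0^te^{A\tau}By\big(t-\tau-h(t-\tau)\big)d\tau.
\end{equation}
Multiplying by $e^{\sigma t}C$ and applying \eqref{wii} gives $V(t)\le M\|\phi\|+\lambda e^{\sigma h_2}V(t)$. So $V$ is bounded by a multiple of $\|\phi\|$ that does not depend on the delay function. Since $\sigma<a$, \eqref{voc} then yields \eqref{est}.

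(ii) We use the notation of Section 3 for $A_d/\rho=BC$. Take $v$ and $z$ from Lemma \ref{lburst}. Put $\theta=(1-\delta)\rho$ and $P=h_2-T$, so that $P\ge T$, and define
\[
x(t)=\sum_{k\in\mathbb Z}\theta^kz(t-kP).
\]
Let $t\in[kP,kP+T]$. Since $P+T=h_2$ and $P-T\ge h_1$, the window $[t-h_2,t-h_1]$ contains $[(k-1)P,(k-1)P+T]$. The convex hull of $Cx$ over the window therefore contains $\theta^{k-1}(1-\delta)K$. Consequently
\[
\dot x(t)-Ax(t)=\theta^kBv(t-kP)\in\rho B\conv Cx([t-h_2,t-h_1]).
\]
Between these intervals $\dot x-Ax=0$, and every window contains a zero of $x$. Hence $x$ is a nonzero relaxed solution with $x(t+P)=\theta x(t)$. By Lemma \ref{lrelax}, \eqref{est} implies $\theta\le e^{-\sigma P}$. This gives \eqref{upper}.
\end{proof}

\begin{corollary}\label{cor1}
Let $A$ be Hurwitz. If $\rho<1$, system \eqref{sys} is exponentially stable on every delay interval. If $\rho>1$, it is unstable whenever $h_{12}$ is large enough. If $0<\rho<1$, then
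\[
h_2\sigma^*\to\ln(1/\rho)\qquad\text{as }h_{12}\to\infty.
\]
In this last case, for $h_1\le h_2/2$ and large $h_2$,
\begin{equation}\label{two}
-\frac M{h_2}\le h_2\sigma^*-\ln\frac1\rho\le M\Big(\frac{\ln h_2}{h_2}\Big)^{2/(d+2)}.
\end{equation}
\end{corollary}

\begin{proof}
H\"older's inequality in \eqref{rho} gives $\rho(\sigma)\le\rho^{1-2\sigma/a}\rho(a/2)^{2\sigma/a}$ for $0<\sigma<a/2$. If $\rho<1$, Theorem \ref{th1}(i) therefore applies to some $\sigma>0$. If also $\rho>0$, then $\rho(\sigma)\le\rho e^{M\sigma}$, and so $\sigma^*\ge\ln(1/\rho)/(h_2+M)$ for large $h_2$. This is the lower bound in \eqref{two}, and it holds for every $h_1$.

The instability and the limit follow from \eqref{upper}, with $\delta$ fixed and arbitrarily small. For the upper bound in \eqref{two}, take $\delta=(\ln h_2/h_2)^{2/(d+2)}$, so that $T\le M\delta h_2$.
\end{proof}

\subsection{The exact order of the remainder and of the admissible width}

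We first improve Theorem \ref{th1}(i) for generic systems.

\begin{lemma}\label{lgain}
Let $A$ be Hurwitz, let the system be generic, and let $\rho>\rho_0$. There is $c_0>0$, depending only on $A$ and $A_d/\rho$, such that $\sigma^*\ge\sigma$ whenever
\begin{equation}\label{cond}
0<\delta<c_0,\qquad0<\sigma\le c_0\delta,\qquad\rho e^{\sigma h_2}\le1+c_0\delta,\qquad
w:=\min\{h_{12},\delta/\sigma\}\le c_0\Theta(\delta).
\end{equation}
\end{lemma}

\begin{proof}
We use the notation of Section 3 for $A_d/\rho=BC$. Let $\|\cdot\|_K$ be the norm with unit ball $K$. Take $m,L,c_1$ from Lemma \ref{lsparse}. The constants $M$ below depend only on $A$ and $A_d/\rho$, and we take $c_0$ so small that $\sigma\le a/2$. Put $Y(s)=e^{\sigma s}y(s)$ and $\kappa=\rho e^{\sigma h_2}$.

We claim that there is $t_*$, independent of $\phi$ and of the delay function, with the following property:
\begin{equation}\label{claim}
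t\ge t_*,\quad\|\phi\|\le1,\quad\sup_{-h_2\le s\le t}\|Y(s)\|_K\le1\qquad\Longrightarrow\qquad\|Y(t)\|_K<1.
\end{equation}
Assume the left side. Define an input, equal to zero outside $[0,t]$, by
\[
v(s)=\min\{\kappa,1\}\,e^{-\sigma(h_2-h(s))}\,Y(s-h(s))\in K,
\]
and let $z$ be its response. For $0\le s\le t$, variation of constants gives
\[
Y(s)=e^{\sigma s}Ce^{As}\phi(0)+\max\{\kappa,1\}\int_0^\infty e^{\sigma\tau}G(\tau)v(s-\tau)\,d\tau.
\]
We have $\int_0^\infty(e^{\sigma\tau}-1)\|G(\tau)\|d\tau\le M\sigma$, and the first term tends to zero as $s\to\infty$. Hence, by \eqref{cond}, there is $s_*\ge0$, independent of the solution, such that
\begin{equation}\label{err}
\|Y(s)-Cz(s)\|_K\le Mc_0\delta,\qquad s_*\le s\le t.
\end{equation}
Put $t_*=s_*+m(h_2+L)$. For $0\le k\le m$ define
\[
I_k=\big[t-k(h_2+L),\ t-k(h_2-w)\big]\subset[s_*,t],\qquad
g_k(p)=\min\Big\{\frac\delta2f(p),\ \inf_{s\in I_k}\big(f(p)-\ip p{Y(s)}\big)\Big\}\ge0.
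\]

Let $k<m$, $s\in I_k$, $\tau\in[0,L]$ and $s'=s-\tau$. If $h_2-h(s')\le w$, then $s'-h(s')\in I_{k+1}$. If $h_2-h(s')>w$, then $w=\delta/\sigma$, and so $\|v(s')\|_K\le e^{-\delta}\le1-\delta/2$. In both cases
\[
\ip q{v(s')}\le f(q)-g_{k+1}(q)\qquad\text{for all }q.
\]
By \eqref{gap}, it follows that $f(p)-\ip p{Cz(s)}\ge\cU_Lg_{k+1}(p)$. Also $\cU_Lg_{k+1}\le\frac\delta2f$. With \eqref{err}, we obtain
\[
g_k\ge\cU_Lg_{k+1}-Mc_0\delta f.
\]
For small $c_0$, the length $m(L+w)$ of $I_m$ is at most $c_1\Theta(\delta)$. Let $g$ be the function of Lemma \ref{lsparse} for $J=I_m$. By \eqref{err}, $g_m\ge\frac12g-Mc_0\delta f$. Since $\cU_Lf\le f$, iteration gives
\[
g_0\ge\tfrac12\cU_L^mg-(m+1)Mc_0\delta f\ge\big(\tfrac12c_1-(m+1)Mc_0\big)\delta f.
\]
For small $c_0$ the coefficient is positive. Since $I_0=\{t\}$, this proves \eqref{claim}.

By Gronwall's inequality, all sufficiently small $\phi$ give $\|Y\|_K<1$ on $[-h_2,t_*]$, uniformly in the delay function. By \eqref{claim}, there is then no first time at which $\|Y\|_K=1$. Linearity and variation of constants yield \eqref{est}.
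\end{proof}

\begin{theorem}\label{th2}
Let $A$ be Hurwitz, let $n\ge3$, and let the system be generic. Put $d=\min\{r-1,n-2\}$.
\begin{itemize}
\item[(i)] If $0<\rho_0=\rho<1$, then $h_2\sigma^*=\ln(1/\rho)+O(1/h_2)$ as $h_2\to\infty$, uniformly in $h_1$.
\item[(ii)] If $\rho_0<\rho<1$, there are $c,M>0$ such that, for $h_1\le h_2/2$ and large $h_2$,
\[
c\Big(\frac{\ln h_2}{h_2}\Big)^{2/(d+2)}\le h_2\sigma^*-\ln\frac1\rho\le M\Big(\frac{\ln h_2}{h_2}\Big)^{2/(d+2)}.
\]
\item[(iii)] Let $\rho_0<\rho$, and multiply $A_d$ by the positive factor that makes $\rho=1+\varepsilon$. There are $c,M>0$ such that, for all small $\varepsilon>0$ and all $h_1\ge0$, the system is exponentially stable if $h_{12}\le c\,\varepsilon^{-d/2}\ln(1/\varepsilon)$, and unstable if $h_{12}\ge M\varepsilon^{-d/2}\ln(1/\varepsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By (G1), $\hat G(s)$ has an eigenvalue $\kappa(s)$ that is analytic near zero and satisfies $|\kappa(0)|=\rho$. For large $h_2$, the map $s\mapsto h_2^{-1}\log\kappa(s)$ is a contraction of a small disc about zero. Its fixed point is $O(1/h_2)$, and so it satisfies $h_2\operatorname{Re}s=\ln\rho+O(1/h_2)$. Since $\det(I-e^{-sh_2}\hat G(s))=0$, this point is a characteristic root for the constant delay $h_2$. This bounds $\sigma^*$ from above. The lower bound was obtained in the proof of Corollary \ref{cor1}.

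(ii) The upper bound is in \eqref{two}. For the lower bound, take a constant $b>0$ and put
\[
\delta=b\Big(\frac{\ln h_2}{h_2}\Big)^{2/(d+2)},\qquad\sigma=\frac1{h_2}\ln\frac{1+c_0\delta}{\rho}.
\]
Since $\sigma=o(\delta)$, the first three conditions in \eqref{cond} hold for large $h_2$. For large $h_2$ we also have
\[
\frac\delta\sigma\le\frac{\delta h_2}{\ln(1/\rho)},\qquad
\Theta(\delta)\ge\frac{b^{-(d+2)/2}}{d+2}\,\delta h_2.
\]
So the fourth condition holds if $b$ is small. Lemma \ref{lgain} gives $h_2\sigma^*-\ln(1/\rho)\ge\ln(1+c_0\delta)$.

(iii) The constants $M_0$ and $c_0$ do not depend on the scaling. Theorem \ref{th1}(ii) with $\delta=\varepsilon/2$ gives the instability. For the stability, apply Lemma \ref{lgain} with $\delta=2\varepsilon/c_0$. Take $\sigma\in(0,2\varepsilon]$ so small that $(1+\varepsilon)e^{\sigma h_2}\le1+2\varepsilon$. The last condition in \eqref{cond} then holds whenever $h_{12}\le c_0\Theta(\delta)$.
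\end{proof}

\begin{remark}
Both alternatives occur on open sets of triples. If the off-diagonal entries of $A$ and all entries of $B$ and $C$ are positive, then $G\ge0$ entrywise and $\rho=\rho_0$. On the other hand, $\rho>\rho_0$ as soon as some $\hat G(i\omega)$ has spectral radius larger than $\rho_0$, as happens near a sufficiently strong resonance.
\end{remark}

\subsection{Planar oscillatory systems}

In the plane, one extremal response can trace the whole boundary of $X$ in finite time. This gives an exact criterion on finite intervals. It also shows why Theorem \ref{th2} assumes $n\ge3$.

\begin{theorem}\label{th3}
Let $n=2$, let $A$ have eigenvalues $-a\pm i\omega$ with $a,\omega>0$, and let $h_{12}\ge2\pi/\omega$. If $0\le\sigma<a$ and $\rho(\sigma)e^{\sigma(h_2-2\pi/\omega)}\ge1$, then $\sigma^*\le\sigma$. In particular, system \eqref{sys} is exponentially stable if and only if $\rho<1$.
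\end{theorem}

\begin{proof}
Take $f$ with $\cT_\sigma f=\rho(\sigma)f$ from Lemma \ref{lineq}, and let $K$ have support function $f$. For $\xi_0\ne0$, the vector $\xi(t)=e^{-(A+aI)^Tt}\xi_0$ has period $2\pi/\omega$ and passes through every direction. Choose a measurable $v(t)\in K$, with the same period, that maximizes $\ip{B^T\xi(t)}\cdot$. Put
\[
z(s)=\int_0^\infty e^{(A+\sigma I)\tau}Bv(s-\tau)\,d\tau.
\]
This function is periodic. Given $p\ne0$, choose $s$ such that $C^Tp$ is a positive multiple of $\xi(s)$. Then $G(\tau)^Tp$ is a positive multiple of $B^T\xi(s-\tau)$ for every $\tau$. Hence $\ip p{Cz(s)}=\cT_\sigma f(p)=\rho(\sigma)f(p)$.

For every $t$, the convex hull of $\{e^{\sigma h}Cz(t-h):h_2-2\pi/\omega\le h\le h_2\}$ therefore has support function at least $f$, and so it contains $v(t)$. Thus $e^{-\sigma t}z(t)$ is a nonzero relaxed solution, and Lemma \ref{lrelax} gives $\sigma^*\le\sigma$. The last assertion follows from the case $\sigma=0$ and Corollary \ref{cor1}.
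\end{proof}

\section{Examples}

\begin{example}\rm
Consider the oscillator
\[
\ddot y(t)+2a\dot y(t)+(a^2+\omega^2)y(t)=k\,y(t-h(t)),\qquad0<a<\omega.
\]
Here $r=1$, $G(t)=k\omega^{-1}e^{-at}\sin\omega t$, and $\rho=\int_0^\infty|G|$. By Theorem \ref{th3}, on any interval with $h_{12}\ge2\pi/\omega$ the system is exponentially stable if and only if
\[
|k|<(a^2+\omega^2)\tanh\frac{\pi a}{2\omega}.
\]
By the small-gain theorem, it is stable for all constant delays when $|k|<2a\omega$. The ratio of the two bounds tends to $\pi/4$ as $a/\omega\to0$.
\end{example}

\begin{example}\rm
The fourth example of \cite{HT} has
\[
A=\begin{bmatrix}0&1\\-10&-1\end{bmatrix},\qquad A_d=\begin{bmatrix}0&0.1\\0.1&0.2\end{bmatrix}.
\]
The LMIs there certify $h_2=1.88$ for $h_1=0$, and $h_2=3.78$ for $h_1=2$.

Put $\omega=\sqrt{39}/2$. In the coordinates $(\omega x_1,\ x_1/2+x_2)$, the matrix $e^{At}$ is $e^{-t/2}$ times a rotation, and $A_d$ becomes
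\[
\begin{bmatrix}-0.05&0.1\omega\\-0.025/\omega&0.25\end{bmatrix}.
\]
Its singular values satisfy $0.402<s_1<0.403$ and $s_1+s_2<0.428$. The Fourier series of $|\cos|$ gives, for every $\vartheta$,
\[
\Big|\int_0^\infty e^{-t/2}|\cos(\omega t+\vartheta)|\,dt-\frac4\pi\Big|\le\frac{2(2\ln2-1)}{\pi\omega}<0.08.
\]
So the Euclidean norm $g$ satisfies $1.19s_1g\le\cT g\le1.354(s_1+s_2)g$. Lemma \ref{lineq}(ii) yields $0.47<\rho<0.58$.

The system is therefore exponentially stable on every bounded delay interval. As $h_{12}\to\infty$, the product $h_2\sigma^*$ converges to a number between $0.54$ and $0.76$. Halanay's inequality in the same coordinates also proves stability, but it gives only the constant $\ln(0.5/s_1)<0.22$.
\end{example}

\section{Conclusion}

For Hurwitz $A$ and delays of unrestricted rate, the best constant of one integral inequality gives both the stability threshold on wide intervals and the leading term of the worst-case decay rate. For generic systems of order at least three with $\rho>\rho_0$, the gap of this inequality gives the exact order of the next term and of the admissible width near the threshold. We have not identified the constants in front of these two orders, and the necessity results do not cover delays with a prescribed rate bound.

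\end{document}
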